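# The Epoch-Length Law Determines How Much Bias Variance Reduction Tolerates in Non-convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The VCSG method of Bi and Gunn biases the SVRG estimator with a weight $\lambda$ and draws its epoch lengths from a geometric law. We ask whether these two choices interact, and find that the second decides whether the first is safe. For every epoch-length law we give an explicit critical bias $\delta_*$ in terms of its hazard rate. Below $\delta_*$, under a tail condition and after one unbiased epoch, the biased method keeps the complexity of the unbiased one. Its recursive version then attains the optimal $\mathcal O(n+\sqrt n/\epsilon)$. Above $\delta_*$, for long epochs, there are smooth functions on which the gradient norms of all iterates grow exponentially with probability at least $0.9$. The critical bias is $0$ for every bounded law, including fixed and uniformly random lengths. It is at most $1$, with equality only for the memoryless law. Geometric epochs are therefore the unique most robust choice.

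## 1 Introduction

Consider the finite-sum problem

$$\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

with smooth, possibly non-convex components. The goal is a point with $\mathbb E\|\nabla f(x)\|^2\le\epsilon$. Cost is the number of component gradients evaluated, or IFO calls.

Gradient descent needs $\mathcal O(n/\epsilon)$ calls. SVRG [3] lowers this to $\mathcal O(n+n^{2/3}/\epsilon)$ [4, 5], and SCSG [6] to $\mathcal O(\epsilon^{-5/3}\wedge n^{2/3}/\epsilon)$. The recursive estimator of SARAH [7] gives $\mathcal O(n+\sqrt n/\epsilon)$ [8, 9], which Peng, Tang and Jia [10] proved optimal for individually smooth components. Some of these methods refresh the snapshot gradient after a fixed number of steps. Others use a geometric number [6, 9, 11, 12]. This simplifies proofs, but the standard non-convex rates are the same either way.

Bi and Gunn [1] combine the geometric epochs of SCSG with the biased estimator

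$$(1-\lambda)\big(\nabla f_{I}(x_k)-\nabla f_{I}(x_0)\big)+\lambda\,\tilde g ,\tag{2}$$

where $\tilde g$ is the snapshot gradient at $x_0$. Up to scale, $\lambda=1/2$ is SVRG. Their combination suggests a question: **how much bias can the method carry, as a function of the law of the epoch length?** We answer it for all laws at once.

- We define a critical bias $\delta_*$ by an explicit formula. We prove convergence below it (Theorem 3.2) and divergence above it (Theorem 3.3). Divergence affects every iterate, so no rule for selecting the output avoids it.
- We show that the memoryless law is the only maximizer of $\delta_*$. Tolerating a bias $\delta$ requires epoch lengths whose standard deviation is at least $\delta^2/4$ times their mean, and the constant $1/4$ is sharp (Theorem 3.4).
- Across the threshold, the complexity jumps from the optimal order to at least that of gradient descent, up to a logarithm (Corollary 3.1 and Table 1).

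**Table 1.** IFO calls with full snapshots and a fixed weight $\lambda\ne1/2$. The bias is $\delta=|1-2\lambda|/(1-\lambda)$.

| Epoch law | Estimator (2) | Recursive estimator | Source |
|---|---|---|---|
| Fixed length | $\mathcal O(n/\epsilon)$ | not treated | [13] |
| Geometric, $\lambda<2/3$ | $\mathcal O(n+n^{2/3}/\epsilon)$ | $\mathcal O(n+\sqrt n/\epsilon)$ | here |
| Bounded residual life, $\delta<\delta_*$ | $\mathcal O(n+n^{2/3}/\epsilon)$ | $\mathcal O(n+\sqrt n/\epsilon)$ | here |
| Any law with $\delta>\delta_*$, including all bounded laws | $\Omega(n/(\epsilon\log n))$ | $\Omega(n/(\epsilon\log n))$ | here |

The closest earlier analysis is by Driggs, Liang and Schönlieb [13], whose B-SVRG is (2) with fixed epochs. They prove the first row of Table 1 and remark, without analysis, that mini-batching gives $n^{2/3}$. Corollary 3.1 shows that for steps at most $1/L$ this requires a different epoch law. Morin and Giselsson [14] study a similar weight for SAGA. Inexact snapshots are treated in [15], and together with random epoch lengths in [16]. The restriction $\lambda\le2/3$ appears in [2], in an analysis that assumes bounded gradients. To our knowledge, none of these works gives a threshold that depends on the epoch law.

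We use none of the bounds stated in [1]. The bound stated there for all $\lambda\in(0,1)$ cannot hold for $\lambda>2/3$, by Theorem 3.3.

## 2 Preliminaries

Norms are Euclidean, and $\nabla f_I$ is the average of $\nabla f_i$ over $i\in I$. An *instance* is a sum (1) in which every $\nabla f_i$ is $L$-Lipschitz, together with a point $\tilde x_0$ such that $f(\tilde x_0)-\inf f\le\Delta$. A point is *$\epsilon$-accurate* if $\|\nabla f(x)\|^2\le\epsilon$. As in [1],

$$\mathcal S^*=\sup_x\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f(x)\|^2 .$$

**Definition 2.1.** An *epoch law* is a random variable $T>0$ with $\mathbb ET=1$. At scale $m\ge1$, an epoch has $N=\lfloor mT\rfloor$ steps. Write $\bar F(t)=\mathbb P(T>t)$. If $T$ has a density, we write it as $h\bar F$, where $h$ is the *hazard rate*. The law has *bounded residual life* if $\int_t^\infty\bar F\le\mu\bar F(t)$ for some $\mu\ge1$ and all $t\ge0$.

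The choice $T\equiv1$ gives fixed epochs. A uniform $T$ on $(0,2)$ restarts from a uniformly chosen inner iterate. An exponential $T$ gives exactly the geometric epochs of [1, 6].

**Definition 2.2.** Call $u>0$ *admissible* if $T$ has a density and $uh\le1$ almost everywhere. The *critical bias* $\delta_*\ge0$ is given by

$$\delta_*^2=\sup_{u\text{ admissible}}\frac{4u}{\Psi(u)},\qquad \Psi(u)=\int_0^\infty\frac{\bar F(t)}{1-u\,h(t)}\,dt .\tag{3}$$

If no $u$ is admissible, then $\delta_*=0$.

## 3 Biased estimation with a general epoch law

We divide (2) by $1-\lambda$ and absorb this factor into the step size. Put

$$\kappa=\frac{\lambda}{1-\lambda},\qquad \beta=1-\kappa,\qquad \delta=|\beta| .$$

> **Algorithm 1.** Input: $\tilde x_0$, weight $\lambda\in(0,1)$, step $\eta$, law $T$, scale $m$, batch sizes $B$ and $b$, number of epochs $J$.
>
> For $j=1,\dots,J$:
> 1. Set $x_0=\tilde x_{j-1}$. Let $\tilde g_j$ be the average gradient at $x_0$ of a uniform subset of $B$ components.
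> 2. Draw $N_j=\lfloor mT_j\rfloor$, where $T_j$ is an independent copy of $T$.
> 3. For $0\le k<N_j$, set $x_{k+1}=x_k-\eta v_k$. Here $v_0=\kappa\tilde g_j$. For $k\ge1$, draw $b$ independent uniform indices $I_k$ and use one of the following estimators throughout.
>    - Anchored: $v_k=\nabla f_{I_k}(x_k)-\nabla f_{I_k}(x_0)+\kappa\tilde g_j$.
>    - Recursive: $v_k=\nabla f_{I_k}(x_k)-\nabla f_{I_k}(x_{k-1})+v_{k-1}$.
> 4. Set $\tilde x_j=x_{N_j}$.
>
> Output: $\tilde x_J^*$, chosen uniformly from $\tilde x_1,\dots,\tilde x_J$.

The anchored estimator with exponential $T$ is the biased method of [1]. All proofs are in the appendix.

### 3.1 Biased estimator on one epoch

We first explain (3) informally. Without sampling noise, $v_k=\nabla f(x_k)-\beta g$, where $g=\nabla f(x_0)$. Suppose that the gradient after $mt$ steps is $\operatorname{sgn}(\beta)\,a(t)\,g$. Then the epoch changes $f$ by about

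$$\eta m\|g\|^2\int_0^T(\delta a-a^2)\,dt,$$

and it multiplies $\|g\|^2$ by $a(T)^2$. A bad function keeps $a$ small most of the time, so that the method climbs. It makes $a$ large where the epoch is likely to end, so that the next bias is large. Formula (3) gives the bias above which both can be achieved on average.

Below that bias there is a descent inequality. Let $e_j=\nabla f(\tilde x_{j-1})-\kappa\tilde g_j$ be the snapshot error.

**Theorem 3.1.** *Let $T$ have bounded residual life and let $\delta<\delta_*$. There are positive constants $\gamma_0,m_0,c,K$, depending only on $T$ and $\delta$, such that $K\delta^2<1$ and the following holds. If $\eta L\le\gamma_0$, $m\ge m_0$, and $b\ge m^2$ (anchored) or $b\ge m$ (recursive), then*

$$\mathbb Ef(\tilde x_j)\le\mathbb Ef(\tilde x_{j-1})-c\,\eta m\Big(\mathbb E\|\nabla f(\tilde x_j)\|^2-K\,\mathbb E\|e_j\|^2\Big).\tag{4}$$

### 3.2 Convergence and divergence over all epochs

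**Theorem 3.2.** *Under the conditions of Theorem 3.1, there is $C=C(T,\delta)$ such that*

$$\mathbb E\|\nabla f(\tilde x_J^*)\|^2\le C\left(\frac{\Delta}{\eta mJ}+\frac{\|\nabla f(\tilde x_0)\|^2}{J}+\frac{\mathbf 1\{B<n\}\,\mathcal S^*}{B}\right).$$

*The middle term can be dropped if the first epoch uses $\lambda=1/2$.*

The converse needs no assumption on the law.

**Theorem 3.3.** *Let $T$ be any epoch law and let $\delta>\delta_*$. There are $C_0,c>0$, depending only on $T$ and $\lambda$, with the following property. Suppose that*

$$\eta L\le1,\qquad \eta Lm\ge C_0\log\frac{2}{\eta L}.\tag{5}$$

*Then for every $J$ there is an instance with identical components and $\|\nabla f(\tilde x_0)\|^2\le\Delta/(\eta m)$ on which, with probability at least $0.9$, every iterate $x$ of every epoch $j\le J$ satisfies*

$$\|\nabla f(x)\|^2\ge c\,e^{cj}\,\frac{\Delta}{\eta m}.$$

Since the components are identical, this holds for both estimators and all $n,B,b$. For large $n$, condition (5) covers the usual tunings, in which $\eta Lm$ has order $n^{1/3}$ or $n^{1/2}$. The bound on the initial gradient shows that the failure is unrelated to the middle term in Theorem 3.2.

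### 3.3 The best epoch law

**Theorem 3.4.** *Let $\sigma$ be the standard deviation of $T$.*

1. *We have $\delta_*\le1$, with equality if and only if $T$ is exponential.*
2. *If $T$ has a bounded hazard rate, then $\|h\|_\infty^{-1/2}\le\delta_*\le2\|h\|_\infty^{-1/2}$. Otherwise $\delta_*=0$. In particular, $\delta_*=0$ if $T$ is bounded or has an atom.*
3. *We have $\delta_*\le2\sqrt\sigma$.*
4. *If $T=1-\sigma+\sigma E$, with $E$ standard exponential and $0<\sigma\le1$, then $\delta_*=2\sqrt\sigma/(1+\sqrt\sigma)$.*

**Corollary 3.1.**

*(a) Let $T$ have bounded residual life and let $\delta<\delta_*$. Use $\lambda=1/2$ in the first epoch, and take $B$ of order $n\wedge(1+\mathcal S^*/\epsilon)$. With suitable $\eta,m,b$, Algorithm 1 achieves $\mathbb E\|\nabla f(\tilde x_J^*)\|^2\le\epsilon$ at expected cost*

$$\mathcal O\big(B+B^{2/3}L\Delta/\epsilon\big)\ \text{(anchored)},\qquad \mathcal O\big(B+B^{1/2}L\Delta/\epsilon\big)\ \text{(recursive)}.$$

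*The unbiased first epoch is unnecessary if $\|\nabla f(\tilde x_0)\|^2\le\Delta/(\eta m)$.*

*(b) Let $\delta>\delta_*$ and $B=n$. Fix any $\eta\le1/L$, $m$ and $b$. For all sufficiently small $\epsilon$, the worst-case expected cost of reaching an $\epsilon$-accurate iterate is $\Omega\big(nL\Delta/(\epsilon\log 2n)\big)$. The constant depends only on $T$ and $\lambda$. This holds even among instances with $\|\nabla f(\tilde x_0)\|^2\le\Delta/(\eta m)$.*

## 4 Application

**Standard epoch rules.** The condition $\delta<\delta_*$ is equivalent to

$$\frac{1-\delta_*}{2-\delta_*}<\lambda<\frac{1+\delta_*}{2+\delta_*}.$$

For geometric epochs this is the interval $(0,2/3)$. For fixed or uniformly random epochs, every $\lambda\ne1/2$ fails once the epochs are long enough. The same is true of geometric epochs capped at a fixed multiple of their mean.

**The weight used by VCSG.** The biased branch of VCSG uses $\lambda=5/8$, so $\delta=2/3$. This is safe with its geometric epochs. Suppose instead that each epoch has a compulsory part followed by a geometric part. By Theorem 3.4(4), this weight is safe if the compulsory part is less than three quarters of the mean length, and unsafe if it is more.

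**Inexact snapshots.** The proof of (4) holds for an arbitrary snapshot error $e_j$. Hence geometric epochs keep the optimal rate when the full gradient is rounded or compressed with any fixed relative error below $1$, after one exact epoch. With fixed epochs and the usual constant step, multiplying the snapshot by $1.01$ causes divergence on some instances for large $n$.

## 5 Discussion

The bias that variance reduction can carry is the quantity (3), and geometric epochs uniquely maximize it. The mechanism behind their robustness is the geometrization identity of [6], which is a form of the principle that Poisson arrivals see time averages [17]. Theorems 3.3 and 3.4 show that every other law loses some of this robustness.

We have not decided the boundary case $\delta=\delta_*$, or whether the logarithm in (5) is needed. The constants deteriorate near the threshold, and the dimension of the hard instance grows with $J$. All results concern the worst case, and we report no experiments.

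## Appendix A. Technical lemmas

Throughout the appendix, $\gamma=\eta L$ and $\tau=\eta m$.

**Lemma A.1** ([6, Lemma A.1]). *The average of $\nabla f_i(x)$ over a uniform subset of size $B$ has mean $\nabla f(x)$ and variance at most $\mathbf 1\{B<n\}\mathcal S^*/B$.*

We build hard functions by interpolating prescribed trajectories, as Drori and Shamir [18] do for SGD.

**Lemma A.2.** *Suppose that finitely many triples $(x_p,g_p,\varphi_p)$ satisfy $\varphi_p\ge\|g_p\|^2/(2L)$ and, for all $p,q$,*

$$\|g_p-g_q\|\le\tfrac L5\|x_p-x_q\|,\qquad |\varphi_q-\varphi_p-\langle g_p,x_q-x_p\rangle|\le\tfrac L5\|x_p-x_q\|^2.\tag{6}$$

*Then some $L$-smooth $f\ge0$ has $f(x_p)=\varphi_p$ and $\nabla f(x_p)=g_p$ for all $p$.*

*Proof.* Azagra, Le Gruyer and Mudarra [19, Theorem 3.4] prove the following. Suppose that for all $p,q$,

$$\varphi_q\le\varphi_p+\tfrac12\langle g_p+g_q,x_q-x_p\rangle+\tfrac L4\|x_p-x_q\|^2-\tfrac1{4L}\|g_p-g_q\|^2 .$$

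Put $\phi(x)=\min_p\{\varphi_p+\langle g_p,x-x_p\rangle+\frac L2\|x-x_p\|^2\}$. Then $f=\operatorname{conv}(\phi+\frac L2\|\cdot\|^2)-\frac L2\|\cdot\|^2$ is an $L$-smooth interpolant.

Their hypothesis follows from (6), because $\frac15\le\frac14-\frac1{100}$. Our assumption on $\varphi_p$ gives $\phi\ge0$. So $\frac L2\|\cdot\|^2$ is a convex minorant of $\phi+\frac L2\|\cdot\|^2$, and $f\ge0$. ∎

**Lemma A.3.** *If $\delta>\delta_*$, there is a positive step function $a_*$ with finitely many jumps, none at an atom of $T$, such that*

$$\mathbb E\,a_*(T)^2=1,\qquad d_*:=\mathbb E\int_0^T(\delta a_*-a_*^2)\,dt>0 .$$

*Proof.* Positive step functions $\psi$ with finitely many jumps, none at an atom, form a convex cone. On it, $\Phi_1(\psi)=\int\bar F(\delta\sqrt\psi-\psi)$ is concave and $\Phi_2(\psi)=\mathbb E\psi(T)-1$ is affine. If both are positive for some $\psi$, take $a_*=\sqrt{\psi/\mathbb E\psi(T)}$. Scaling $\psi$ down preserves $\Phi_1>0$.

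Otherwise, separation of convex sets gives $u_0,u\ge0$, not both zero, with $u_0\Phi_1+u\Phi_2\le0$ on the cone. Taking $\psi\equiv2$ shows that $u_0>0$, so we may assume $u_0=1$. Taking $\psi\equiv\delta^2/4$ shows that $u>0$.

Approximate in $L^1$ of the finite measure $\mathbb P(T\in dt)+\bar F\,dt$. The inequality then extends to all bounded measurable $\psi\ge0$. Taking $\psi=y\mathbf 1_S$ with $y\to\infty$ gives $u\,\mathbb P(T\in S)\le\int_S\bar F$ for all Borel sets $S$. Hence $u$ is admissible.

Now take $\sqrt\psi=\min\{y,\delta/(2(1-uh))\}$ and let $y\to\infty$. Monotone convergence gives $\delta^2\Psi(u)/4\le u$, which contradicts $\delta>\delta_*$. ∎

## Appendix B. One-epoch analysis

Fix an epoch and continue its inner recursion for all $k\ge0$. The resulting sequence is independent of $N$. Put $P_k=\mathbb P(N>k)$, and for a random sequence $y$ let $[y]^2=\sum_kP_k\,\mathbb E\|y_k\|^2$. Define

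$$a_k^2=\mathbb E\|\nabla f(x_k)\|^2,\qquad Q=\sum_kP_ka_k^2,\qquad \omega^2=\mathbb E\|e_j\|^2 .$$

**Lemma B.1.** *Let $T$ have bounded residual life, let $52\mu\gamma\le1$, and let $b$ be as in Theorem 3.1. If $\mathbb Ef(x_0)$ and $\omega$ are finite, then $Q<\infty$ and*

$$\mathbb Ef(x_N)-\mathbb Ef(x_0)\le\eta\Big(-Q+\omega\sum_kP_ka_k+13\mu\gamma\,(Q+m\omega^2)\Big).\tag{7}$$

*Proof.* Since $P_k\le m\int_{k/m}^{(k+1)/m}\bar F$, we have

$$\sum_kP_k\le m,\qquad \sum_{k>l}P_k\le\mu mP_l .\tag{8}$$

First replace $N$ by $\min\{N,N'\}$ for a constant $N'$. This preserves (8) and makes all sums finite.

Write $v_k=\nabla f(x_k)-e_j+z_k$, and put $r_l^2=\mathbb E\|v_l\|^2$ and $y_k=\sum_{l<k}r_l$. We claim that $[z]\le3\mu\gamma[v]$.

For the recursive estimator, $z_k$ is a martingale starting at $0$, and $\mathbb E\|z_k\|^2\le(\gamma^2/b)\sum_{l<k}r_l^2$. By (8), $[z]^2\le\mu\gamma^2[v]^2$.

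For the anchored estimator, $\mathbb E\|z_k\|^2\le\gamma^2y_k^2/b$. By (8), $\sum_{k>l}P_k$ is at most both $\mu mP_l$ and $2\mu mP_{l+1}$. Since $y_k^2\le2\sum_{l<k}r_ly_{l+1}$,

$$\sum_kP_ky_k^2\le2\sqrt2\,\mu m\sum_l\sqrt{P_lP_{l+1}}\;r_ly_{l+1}.$$

Cauchy–Schwarz gives the Hardy-type inequality $\sum_kP_ky_k^2\le8\mu^2m^2[v]^2$. The claim follows from $b\ge m^2$.

Now $[v]\le\sqrt Q+\sqrt m\,\omega+[z]$, so $[v]\le2(\sqrt Q+\sqrt m\,\omega)$. Smoothness gives

$$\mathbb Ef(x_N)-\mathbb Ef(x_0)\le\eta\Big(-Q+\omega\sum_kP_ka_k+[z]\sqrt Q+\frac\gamma2[v]^2\Big).$$

The last two terms are at most $9\mu\gamma(Q+m\omega^2)$ and $4\gamma(Q+m\omega^2)$. This proves (7) for the truncated length.

Because $\omega\sum_kP_ka_k\le(Q+m\omega^2)/2$, the right side of (7) is at most $\eta(-Q/4+m\omega^2)$. As $f$ is bounded below, $Q$ is bounded uniformly in $N'$. Let $N'\to\infty$, using Fatou's lemma on the left. ∎

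### Proof of Theorem 3.1

> *Proof sketch.* Rewrite (7) as an integral and maximize over the gradient profile pointwise.

Choose an admissible $u$ with $\delta^2\Psi(u)<4u$, and put $a(t)=a_{\lfloor mt\rfloor}$. Since $h\le1/u$,

$$P_k\le m\int_{k/m}^{(k+1)/m}\bar F\le e^{1/(um)}P_k .$$

Let $\gamma_0\le1/(52\mu)$ and $\chi=(1-13\mu\gamma_0)e^{-1/(um_0)}$. Lemma B.1 gives

$$\frac{\mathbb Ef(x_N)-\mathbb Ef(x_0)}{\tau}\le\int\bar F\,(\omega a-\chi a^2)+13\mu\gamma_0\omega^2 .$$

Also $\mathbb E\|\nabla f(x_N)\|^2=\int\bar Fha^2$. Add $\chi u$ times this identity, and use

$$\omega a-\chi(1-uh)a^2\le\frac{\omega^2}{4\chi(1-uh)} .$$

We obtain (4) with

$$c=\chi u,\qquad K=\frac{\Psi(u)}{4u\chi^2}+\frac{13\mu\gamma_0}{\chi u}.$$

For small $\gamma_0$ and large $m_0$ we have $K\delta^2<1$. The finiteness assumptions of Lemma B.1 follow by induction on $j$, using Lemma A.1 and $\|\nabla f\|^2\le2L(f-\inf f)$. Here we assume $\mathcal S^*<\infty$ when $B<n$. ∎

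## Appendix C. Convergence analysis and the critical bias

**Proof of Theorem 3.2.** We have $\delta<1$ by Theorem 3.4(1), so $\kappa<2$. By Lemma A.1,

$$\mathbb E\|e_j\|^2\le\delta^2\,\mathbb E\|\nabla f(\tilde x_{j-1})\|^2+4\cdot\mathbf 1\{B<n\}\mathcal S^*/B .$$

The first term is absent in an unbiased epoch. Summing (4) gives

$$(1-K\delta^2)\sum_{j=1}^J\mathbb E\|\nabla f(\tilde x_j)\|^2\le\frac{\Delta}{c\tau}+\|\nabla f(\tilde x_0)\|^2+\frac{4KJ\,\mathbf 1\{B<n\}\mathcal S^*}{B}.$$

The middle term is absent if the first epoch is unbiased. ∎

**Proof of Theorem 3.4.** (1) Under the probability measure $\bar F\,dt$, the function $h$ has mean $1$. Jensen's inequality gives $\Psi(u)\ge1/(1-u)$, so $4u/\Psi(u)\le4u(1-u)\le1$. The exponential law attains $1$ at $u=1/2$.

Conversely, if $\delta_*=1$, a maximizing sequence tends to $1/2$. Then $1/2$ is admissible, and $\Psi(1/2)\le2$ by Fatou's lemma. Equality in Jensen's inequality forces $h\equiv1$.

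(2) The admissible values are $u\le1/\|h\|_\infty$. We always have $\Psi\ge1$, and $\Psi(u)\le2$ at $u=1/(2\|h\|_\infty)$. An admissible $u$ forces $\bar F(t)\ge e^{-t/u}$, so a bounded $T$ has none.

(3) Let $u$ be admissible. Then $-\log\bar F(T)$ is standard exponential and is a $(1/u)$-Lipschitz function of $T$. Comparing variances gives $u\le\sigma$.

(4) Here $h=0$ before $1-\sigma$ and $h=1/\sigma$ afterwards. With $u=\sigma y$,

$$\frac{4u}{\Psi(u)}=\frac{4\sigma y(1-y)}{1-(1-\sigma)y}.$$

The maximum is at $y=1/(1+\sqrt\sigma)$ and equals $4\sigma/(1+\sqrt\sigma)^2$. ∎

**Proof of Corollary 3.1.** (a) Take $\eta=\gamma_0/L$. For the anchored estimator take $m=\max\{m_0,B^{1/3}\}$ and $b=\lceil m^2\rceil$. For the recursive one take $m=\max\{m_0,B^{1/2}\}$ and $b=\lceil m\rceil$. An epoch costs at most $B+2bm=\mathcal O(B)$ in expectation. By Theorem 3.2, $J=\mathcal O(1+L\Delta/(m\epsilon))$ epochs suffice.

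(b) If (5) holds and $\epsilon<c\Delta/\tau$, the worst-case cost is infinite by Theorem 3.3. Otherwise $\gamma m\le C\log 2m$, since either $\gamma m<1$ or $1/\gamma\le m$.

In that case let every $f_i$ be the $L$-smooth Huber function with slope $\sqrt{2\epsilon}$, started at height $\Delta$. On its affine part each step lowers $f$ by $2\kappa\eta\epsilon$. For small $\epsilon$, at least $\Delta/(4\kappa\eta\epsilon)$ steps are therefore needed. By Wald's identity, the expected number of epochs is at least $1/m$ times this. The cost is $\Omega\big((n+m)L\Delta/(\gamma m\epsilon)\big)$, which implies the claim. ∎

## Appendix D. Divergence above the critical bias

> *Proof sketch.* Lemma A.3 gives a gradient profile on which the method climbs on average. We realize a strategy based on it along a tree of trajectories, with branches for the possible epoch lengths. The strategy works only on certain good blocks of epochs. Between good blocks the trajectory waits on an affine piece, where restarts have no effect. The waiting times are unknown in advance, so we take a direct sum over all guesses for them. The growth on good blocks outweighs the cost of guessing.

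Dividing the initial gap among all guesses is the mixture idea used in universal portfolios [20].

All components equal $f$, so both estimators give

$$x_{k+1}=x_k-\eta\big(\nabla f(x_k)-\beta\nabla f(x_0)\big),\qquad \beta\ne0,\quad\kappa=1-\beta>0 .$$

Constants are chosen in the order $w,s,A,M,\nu,\theta,C_0$. They depend only on $T$ and $\lambda$. By (5), both $m$ and $\gamma m$ may be assumed large.

### D.1 A scalar game

The state $(Y,W)$ starts at $(1,0)$. It models the squared gradient norm and the function value. A move is a positive step function $a$. For a fresh copy of $T$, the second coordinate follows $W+Y\int_0^t(\delta a-a^2)$ for $0\le t\le T$. Then $Y$ is multiplied by $a(T)^2$.

Let $R=\lceil17/d_*\rceil$. Round $r$ starts with $Y=r^4$. It plays $a_*$ exactly $R$ times, and then plays the constant that makes $Y=(r+1)^4$.

**Lemma D.1.** *There is $w\ge1$ such that, for all large $M$, the following holds with probability at least $0.9$. During the first $M$ rounds $W\ge1-w$, and at their end $W\ge M^5/6+1$.*

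*Proof.* Since $\mathbb Ea_*(T)^2=1$, the first $R$ moves of round $r$ gain $r^4Rd_*$ in expectation. The last move loses at most $16r^4$ per unit time. So round $r$ gains at least $r^4U_r$, where the $U_r$ are i.i.d. and integrable with mean $Rd_*-16\ge1$. Within the round, $W$ falls by at most $r^4Z_r$, where the $Z_r$ are i.i.d. and integrable.

By the strong law and summation by parts, $r^{-5}\sum_{i\le r}i^4U_i\to\mathbb EU_1/5$ almost surely. Also $Z_r/r\to0$. Thus $W$ is almost surely bounded below, and it eventually exceeds $r^5/6+1$ at the end of round $r$. ∎

Fix $s\in(0,1/2)$ with $\mathbb P(3s\le T\le1/s)\ge0.95$. Put $A=\delta+4+w$ and $H=M(R+1)+3$. Take $M$ so large that Lemma D.1 applies and

$$M^4\ge4A\,(80H/s)^3,\qquad M^5/6\ge M^4+2(\delta+3)(M+1)^4/s .\tag{9}$$

From now on, *the game* means its first $M$ rounds, which have $H-3$ moves. It uses finitely many step functions. Each move depends only on which intervals between the jumps of $a_*$ contained the earlier lengths.

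### D.2 A tree of trajectories

A *path* starts from a triple $(x_0,g,\varphi_0)$. Its *scale* is $G=\|g\|$, and $\hat g=g/G$. It owns two new orthonormal vectors $e,e'$, orthogonal to all directions introduced by other paths and to the initial gradient of the root. Its vertices are the triples

$$g_k=\alpha_kg-G(\xi_ke+\zeta_ke'),\qquad x_{k+1}=x_k-\eta(g_k-\beta g),\qquad \varphi_{k+1}=\varphi_k+\langle g_k,x_{k+1}-x_k\rangle .$$

Thus

$$x_{k+1}-x_k=\eta G\big((\beta-\alpha_k)\hat g+\xi_ke+\zeta_ke'\big),\qquad \varphi_{k+1}-\varphi_k=\eta G^2(\beta\alpha_k-\alpha_k^2-\xi_k^2-\zeta_k^2).\tag{10}$$

We call $t=k/m$ the time of vertex $k$. Let $\nu>0$ be small compared with $s/(\kappa+4)$ and with the gaps between $0$ and the successive jumps of $a_*$. We also take $1/\nu$ well beyond the last jump.

The interval $0\le t\le\nu$ is the *launch*. On it, $(\alpha,\zeta)=(1,0)$, $\xi_0=0$, and

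$$\xi_k=\min\Big\{\nu,\ \theta\gamma\Big(c_1+\sum_{l<k}\xi_l\Big)\Big\}\qquad(k\ge1).\tag{11}$$

Here $c_1\in(0,1]$ is fixed in (12), and $\theta>0$ is small. The sequence $\xi_k$ is nondecreasing, with increments at most $\theta\gamma$. From $k=1$ it grows by the factor $1+\theta\gamma$ until it reaches $\nu$. By (5), this happens before time $\nu/2$.

After the launch, $\xi=\nu$ until time $2\nu$. It then falls linearly to $0$ at time $3\nu$ and stays there. The remaining coefficients define three types of path.

- A **game path** for a move $a$ ends at time $1/\nu$. On $[\nu,2\nu]$, the pair $(\alpha,\zeta)$ moves linearly to $(\operatorname{sgn}(\beta)a(0),\nu)$. Afterwards $\zeta=\nu$ and $\alpha=\operatorname{sgn}(\beta)a(t)$, with linear interpolation within distance $\nu$ of the jumps of $a_*$. Its *plateaus* are the components of $[3\nu,1/\nu]$ that remain after removing these neighborhoods.
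- A **shrinking path** with ratio $\rho\in(0,1]$ ends at time $1/s$. On $[\nu,2\nu]$, the pair $(\alpha,\zeta)$ moves linearly to $(0,\rho)$, where it stays. Its plateau is $[3\nu,1/s]$.
- A **waiting path** with integer label $\Lambda\ge2$ keeps $(\alpha,\zeta)=(1,0)$ until time $t_\Lambda=s(\Lambda-1)$. The pair then moves linearly to $(0,1)$ in time $\nu$, and stays there until the end at $t_\Lambda+2s$. Its plateau is $[t_\Lambda+\nu,t_\Lambda+2s]$.

A plateau vertex is *safe* if its time is at least $(\kappa+1)\nu$ from all non-plateau times of its path. Child paths start only at safe vertices.

On a plateau the gradient is a constant $g'$, and $G'=\|g'\|$ is the scale of the children. In every case $G'\le CG$. Unless the parent is a shrinking path, also $G'\ge\nu G$.

The distance from $g$ to the line $\mathbb Rg'$ is $G\zeta/\sqrt{\alpha^2+\zeta^2}$. This equals $G$ on shrinking and waiting plateaus. Hence there is $c_1\in(0,1]$, independent of $\rho$ and $\Lambda$, such that

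$$\|i(\beta g-g')-l\kappa g'\|\ge c_1G'\qquad\text{for all }(i,l)\in\mathbb Z^2\setminus\{0\}.\tag{12}$$

Now fix labels $\Lambda_0,\dots,\Lambda_r\ge2$, and put

$$\Delta_0=\Delta\prod_{i=0}^r\frac1{2\Lambda_i^2},\qquad G_0^2=\frac{\Delta_0}{A\Lambda_0\tau},\qquad G_{i+1}^2=\frac{M^4G_i^2}{A\Lambda_{i+1}} .\tag{13}$$

These labels define a finite tree.

1. The root is a waiting path with label $\Lambda_0$ and scale $G_0$. It starts at the origin with value $\Delta_0$. On the root only, $\xi\equiv0$.
2. Below each waiting path come $H-3$ generations of game paths. One is attached at every safe vertex, and they play the game.
3. Suppose that the waiting path had label $\Lambda_i$ with $i<r$. At every safe vertex of the last game paths, attach a shrinking path whose plateau gradient has norm $G_{i+1}$. At each of its safe vertices, attach a waiting path with label $\Lambda_{i+1}$.

The ratio in step 3 is at most $1$. Indeed, each game path multiplies the squared scale by $a^2+\nu^2\ge a^2$, so the game ends with squared scale at least $(M+1)^4G_i^2$.

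**Lemma D.2.** *If $\theta$ is small enough and then $C_0$ is large enough, all vertices of the tree satisfy (6), whatever the labels.*

*Proof.* In this proof, $c,C>0$ may depend on $\nu$ and earlier constants. They do not depend on $\theta,\gamma,m$, the ratios or the labels. The first vertex of a child is counted with its parent.

Fix vertices $p\ne q$ and let $D=\|x_p-x_q\|$. Let $\pi_0$ be the path closest to the root on the tree route between them. Let $\Pi$ be the set of other paths on this route, and put

$$\Gamma^2=G_{\pi_0}^2+\sum_{\pi\in\Pi}G_\pi^2 .$$

We omit the term $G_{\pi_0}^2$ when $\Pi\ne\emptyset$ and the route meets $\pi_0$ within a single plateau.

*Distant pairs.* We first show that $D\ge c\tau\Gamma$ implies (6). Both gradients have norm at most $C\Gamma$. By (10), any part of a game or shrinking path changes $\varphi$ by at most $C\tau G_\pi^2$. When the first term of $\Gamma^2$ is omitted, the part of the route on $\pi_0$ changes $\varphi$ by at most $C\tau G'^2$. Here $G'$ is the scale of a member of $\Pi$.

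Waiting paths can be arbitrarily long and need a separate estimate. On a waiting path with initial gradient $g$, we have $g_k=g$ for all but $\mathcal O(m)$ steps. So the change in $\varphi$ is the inner product of $g$ with the displacement, up to $\mathcal O(\tau\|g\|^2)$.

The only other paths that move in the direction $g$ are its siblings, which have the same $g$, and its shrinking parent. The parent moves at most $C\tau\|g\|$ in this direction. Hence the waiting paths on the route with initial gradient $g$ together contribute

$$\langle g,x_q-x_p\rangle+\mathcal O(\tau\|g\|^2).$$

Distinct such vectors $g$ are orthogonal. It follows that $|\varphi_q-\varphi_p|\le\Gamma D+C\tau\Gamma^2$. If $D\ge c\tau\Gamma$, the two left sides of (6) are at most $CD/\tau$ and $CD^2/\tau$. This suffices because $\tau L=\gamma m$ is large.

Call $\pi\in\Pi$ *crossed* if the route contains its whole launch. Then one of $p,q$ has coordinate at least $c\tau G_\pi$ along $e_\pi$, and the other has coordinate $0$. This uses the fact that $\xi=0$ on plateaus, so descendants never move along $e_\pi$. Therefore

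$$D^2\ge c\tau^2\sum_{\pi\text{ crossed}}G_\pi^2 .\tag{14}$$

At most two members of $\Pi$ are not crossed, one at each end of the route. Each has scale at most $C$ times that of its parent.

*Case 1: $\Pi$ is empty.* Let $G=G_{\pi_0}$. By (10), on each of the following stretches every step advances by at least $c\eta G$ along the listed vector.

| Stretch | Vector |
|---|---|
| A launch | $-\hat g$ |
| A game path from time $\nu/2$ | $e+e'$ |
| A shrinking path from time $\nu/2$ | $e+\frac{\nu}{2+2\delta}\operatorname{sgn}(\beta)\hat g$ |
| A whole waiting path | $e'-\hat g$ |

Each step has length at most $C\eta G$ and changes the gradient by at most $CG(\theta\gamma+1/m)$. Suppose that $p,q$ lie $l$ steps apart in one stretch. Then $D\ge cl\eta G$. The second expression in (6) is the absolute value of $\sum_k\langle g_k-g_p,x_{k+1}-x_k\rangle$ over these steps. So the left sides of (6) are at most $C(\theta L+1/\tau)D$ and $C(\theta L+1/\tau)D^2$, which suffices.

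If $p,q$ share no stretch, one precedes time $\nu/2$ and the other follows time $\nu$. Their $e$-coordinates then differ by at least $c\tau G$, so the pair is distant.

*Case 2: $\Pi$ is nonempty and the route does not meet $\pi_0$ within a single plateau.* By (14), it suffices to show that $D\ge c\tau G$, where $G=G_{\pi_0}$. Say that $p$ descends from a safe vertex $p'$ of $\pi_0$.

Suppose that $\pi_0$ is a shrinking path. It has one plateau, so $q$ lies on $\pi_0$ before that plateau. The points $x_p$ and $x_{p'}$ have the same projection on $\operatorname{span}(g,e)$. In this plane, $p'$ and $q$ are at least $c\tau G$ apart. To see this, use the $e$-coordinate if $q$ precedes time $\nu/2$, and the vector in the table otherwise.

Suppose that $\pi_0$ is of another type. If one of its children is crossed, use (14) and $G'\ge\nu G$. Otherwise $p$ is in the launch of a child, and $q$ is on $\pi_0$ or in another such launch.

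Consider the $e'$-coordinate, which is nondecreasing along $\pi_0$. Each plateau covers an interval of its values, and we extend the last interval to $+\infty$. A plateau step raises the coordinate by $\eta G\zeta$, with $\zeta\ge\nu$. A whole launch from that plateau raises it by at most $\kappa\nu\tau G\zeta$. By safety, every launch vertex lies at least $c\tau G$ inside the interval of its plateau. The vertex $q$ lies outside the interior of the interval containing $p$. Hence $D\ge c\tau G$.

*Case 3: $\Pi$ is nonempty and the route meets $\pi_0$ within a single plateau.* The children of $\pi_0$ on the route have the same scale $G'$. If one is crossed, the pair is distant by (14).

Otherwise, say that $p$ is in a launch from this plateau. Then $q$ is on the plateau or in another launch from it. Let $y_p,y_q$ be their coordinates along their own launch directions, with $y_q=0$ if $q$ is on the plateau. A plateau step is $\eta(\beta g-g')$. A launch step is $-\eta\kappa g'$ plus a multiple of its own direction. So (12) gives

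$$D^2\ge(c_1\eta G')^2+y_p^2+y_q^2 .$$

Subtract the affine function that matches the plateau, which does not change (6). The data on the plateau become zero. By (11), the remaining gradient at launch vertex $k$ has norm

$$G'\xi_k\le\theta L(c_1\eta G'+y)\le\sqrt2\,\theta LD .$$

The remaining value has modulus $\eta G'^2\sum_{l<k}\xi_l^2\le G'\xi_ky\le\sqrt2\,\theta LD^2$. Thus (6) holds for $\theta\le1/25$. ∎

### D.3 Proof of Theorem 3.3

**Good blocks.** Divide the epochs into consecutive blocks of $H$. Call a block *good* if the following hold.

1. Its first epoch and its last two epochs have $N_j/m\in[2s,1/s]$.
2. Its other $H-3$ lengths are safe indices for game paths.
3. When the game paths are run with these lengths from scale $G$, the value $\varphi$ never falls more than $w\tau G^2$ below its initial value. It gains at least $M^5\tau G^2/6$ in total, and the final squared scale is at most $2(M+1)^4G^2$.

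These conditions do not depend on $G$, so different blocks are good independently.

We claim that a block is good with probability at least $1/2$. Choose $s'>0$ so that, with probability at least $0.9$, all $H-3$ middle variables $T_j$ are at most $1/s'$ and at least $s'$ away from $0$ and from the jumps of $a_*$. This is possible because the jumps are not atoms.

On this event, condition 2 holds for small $\nu$ and large $m$. By (10), the normalized squared scale and the normalized change in value differ from $(Y,W)$ by $\mathcal O(\nu+1/m)$, uniformly in $\theta$ and $\gamma$. Fix $\nu$ small enough that the event of Lemma D.1 then implies condition 3. Condition 1 fails with probability at most $0.15$. The total failure probability is at most $0.35$, which proves the claim.

**Labels.** Waiting period $0$ starts with the algorithm. For $i\ge1$, waiting period $i$ starts with the last epoch of the $i$-th good block. Each period ends at the end of the first epoch of the next good block. If period $i$ has $mt$ steps, its label is $\Lambda_i=\lfloor t/s\rfloor\ge2$.

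*Stage $i$* consists of waiting period $i$, the epoch just before it if $i\ge1$, and the $H-3$ epochs after it. The stages partition the epochs.

Suppose that the labels begin with $\Lambda_0,\dots,\Lambda_r$. On any function that interpolates the corresponding tree, the algorithm follows the tree until the end of stage $r$. This is immediate on game and shrinking paths.

On a waiting path other than the root, no restart occurs at a time in $(0,3\nu]$, by condition 1. From time $3\nu$ to $t_\Lambda$ the gradient equals $g$, so restarts change nothing. On the root this holds from time $0$. The last epoch of the period has at least $2sm$ steps, so it starts before $t_\Lambda$. It ends at a time in $[t_\Lambda+s,t_\Lambda+2s)$, which is safe.

**One function for each guess.** Given a string $\Lambda_0,\dots,\Lambda_r$, keep only the vertices visited during stages $0,\dots,r$ by length sequences with these labels. Discard strings that never occur.

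We claim that $\varphi\ge A\Lambda_i\tau G_i^2$ at the start of waiting period $i$. This holds for $i=0$ by (13). By (10), the waiting path loses at most $(\delta+3)\Lambda_i\tau G_i^2$, which leaves at least $(w+1)\tau G_i^2$. During the game, condition 3 gives $\varphi\ge\tau G_i^2$, and the game ends with $\varphi\ge M^5\tau G_i^2/6$.

The shrinking path then loses at most $2(\delta+3)(M+1)^4\tau G_i^2/s$. By (9), at least $M^4\tau G_i^2=A\Lambda_{i+1}\tau G_{i+1}^2$ remains. This proves the claim.

Along all these paths, $\varphi\ge\tau G_i^2$ and $\|g_k\|^2\le CG_i^2$. Hence $\varphi\ge\|g_k\|^2/(2L)$ for large $\gamma m$. Lemmas D.2 and A.2 give an $L$-smooth interpolant $f^{\Lambda_0,\dots,\Lambda_r}\ge0$ with value $\Delta_0$ at the origin.

By the definitions of the three path types, its gradient has norm at least $cG_r$ throughout stage $r$. By (13),

$$G_r^2=\frac{\Delta}{M^4\tau}\prod_{i=0}^r\frac{M^4}{2A\Lambda_i^3}.\tag{15}$$

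**The sum over guesses.** Choose $\bar\Lambda$ so that the first $J+1$ labels are at most $\bar\Lambda$ with probability at least $0.95$. Let $f$ be the sum of the functions above, placed on mutually orthogonal subspaces, over all strings with $r\le J$ and entries at most $\bar\Lambda$.

This $f$ is deterministic, finite-dimensional, $L$-smooth and nonnegative. Since $\sum_{\Lambda\ge2}1/(2\Lambda^2)<1/2$, the numbers $\Delta_0$ sum to at most $\Delta$. Thus $f(0)\le\Delta$ and $\|\nabla f(0)\|^2\le\Delta/\tau$.

The recursion acts separately on each subspace. During stage $r$, the summand with the correct labels therefore gives $\|\nabla f\|^2\ge cG_r^2$.

**Growth.** Let $X_i$ be the sum of $1+N_j/m$ over the epochs after the $(i-1)$-th good block, up to the end of the $i$-th. The $X_i$ are i.i.d., and $\mathbb EX_i\le4H$ by Wald's identity. The maximal inequality for averages of nonnegative i.i.d. variables shows that, with probability at least $0.95$,

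$$X_1+\dots+X_{r+1}\le80H(r+1)\qquad\text{for all }r\ge0 .$$

On this event $\sum_{i\le r}\Lambda_i\le80H(r+1)/s$. By the inequality of arithmetic and geometric means, $\prod_{i\le r}\Lambda_i\le(80H/s)^{r+1}$. Then (9) and (15) give

$$G_r^2\ge\frac{2^{r+1}\Delta}{M^4\tau}.$$

On the same event, an epoch $j$ in stage $r$ satisfies $j\le80H(r+1)$. Hence, with probability at least $0.9$, every iterate of every epoch $j\le J$ has

$$\|\nabla f(x)\|^2\ge c\,2^{j/(80H)}\,\frac{\Delta}{\tau}.\qquad∎$$
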